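\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\renewcommand{\qedsymbol}{\rule{5pt}{5pt}}
\newcommand{\head}[1]{\par\vspace{4.0mm}\noindent{\bf #1:}}
\newcommand{\gap}{\par\vspace{4.0mm}\noindent}
\newcommand{\refitem}[1]{\par\vspace{2.0mm}\noindent[#1]}
\title{\bf Simultaneous Glivenko-Cantelli Classes and the Optimal Rate for Multivariate Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The quantile transform turns one i.i.d.\ sequence of seeds into samples from every law on the line, and the empirical distribution functions then converge almost surely, uniformly over all the laws. We show that a uniform Glivenko-Cantelli class need not admit any such transform, even if it is countable and has VC dimension two. For distribution functions on $\mathbb{R}^d$ one does exist. Over all ways of turning the $i$-th seed into the $i$-th observation, the best almost sure rate is of order $n^{-1/2}(\log n)^{3/4}$ for $d=2$ and $n^{-1/d}$ for each fixed $d \geq 3$.
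\end{abstract}

\section*{Introduction}

Fix a measurable space $(S,\Sigma)$ and a class $H$ of measurable functions from $S$ to $[0,1]$, with sets identified with their indicators. Write $\mathcal{P}$ for the set of laws on $S$, $P_n$ for the empirical measure of $n$ independent draws from $P$, and $\|F\|_H = \sup_{f \in H}|F(f)|$. A star indicates a measurable cover. The {\it weak} and {\it strong uniform Glivenko-Cantelli} properties require respectively that, for every $\epsilon>0$,
\[ \sup_{P \in \mathcal{P}} \Pr\{\|P_n - P\|_H^* > \epsilon\} \rightarrow 0, \qquad \sup_{P \in \mathcal{P}} \Pr\{\sup_{k \geq n}\|P_k - P\|_H^* > \epsilon\} \rightarrow 0. \]
Dudley, Gin\'e and Zinn [9] proved them equivalent under a measurability hypothesis, which Crowe [8] removed. So the supremum over $k$ can always be taken inside the probability. Can the supremum over $P$ be taken inside as well?

\gap
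For this the samples must be defined together. By a {\it sampler} we mean a probability space $(\Omega,\mu)$ and measurable maps $T_P : \Omega \rightarrow S$, one for each $P \in \mathcal{P}$, such that $T_P$ has law $P$. No regularity in $P$ is required. The {\it seeds} $U_1,U_2,\ldots$ are the coordinates of $(\Omega^\infty,\mu^\infty)$, and $\mu_n$ is their empirical measure. From now on $P_n$ is the empirical measure of $T_P(U_1),\ldots,T_P(U_n)$, and
\[ D_n = \sup_{P \in \mathcal{P}} \|P_n - P\|_H. \]
Thus $D_n$ is the error of a simulation with common random numbers when the law may be chosen after the seeds are seen. Call $H$ a {\it simultaneous Glivenko-Cantelli} class if $D_n^* \rightarrow 0$ almost surely for some sampler. For countable $H$ this clearly implies the strong uniform property. The half-lines of $\mathbb{R}$ are the model example: with $T_P$ the quantile function of $P$, $D_n$ is the Kolmogorov statistic of the uniform seeds, and the supremum over $P$ costs nothing.

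\gap
We prove two theorems. Theorem 1 answers the question negatively: there is a countable class of VC dimension two for which every sampler has $D_n=1$ almost surely for all $n$. Theorem 2 treats the lower orthants of $\mathbb{R}^d$, for which $\sup_P E\|P_n-P\|_H$ has order $n^{-1/2}$ in every dimension [14]. They do form a simultaneous Glivenko-Cantelli class, but up to constants depending on $d$ the best possible order of $D_n$ is
\[ r_n = n^{-1/2}(\log n)^{3/4} \quad (d=2), \qquad\qquad r_n = n^{-1/d} \quad (d \geq 3). \]
For $d\geq3$ the rate $n^{-1/d}$ is optimal even for the sample means of laws on $[0,1]^d$, where $H$ has only $d$ members. We do not characterize the simultaneous Glivenko-Cantelli classes.

\gap
We know of no earlier study of this question. Quantitative work on uniform convergence, such as [2], concerns the usual notion. Couplings of all laws on a space are studied by Li and Anantharam [18], whose criterion is the transport cost between pairs of laws. Discrepancy bounds with exponent $1/d$ are known for particular transformations of uniform points, see Hlawka and M\"uck [13] and He and Owen [12], but these do not exclude better transformations. Optimal transport maps serve as multivariate quantile functions in [7]. Our planar sampler combines them with a rescaling of the axes chosen by a fixed point argument. The exponent $3/4$ is that of the matching theorem of Leighton and Shor [17], which we use for the upper bound. The lower bound needs a separate argument, since an arbitrary sampler has no geometry.

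\section*{Background Material}

The letters $c,C$ denote positive constants that depend at most on $d$ and may change from line to line. Coordinates of a map are written as superscripts, $[N]=\{1,\ldots,N\}$, and $\lambda$ is Lebesgue measure on the unit square. We begin with four known results.

\head{Proposition A} There is an absolute constant $K_0$ with the following property. Let $W \subset \mathbb{R}^n$ be finite and $b = E\max_{t \in W}|\sum_i \varepsilon_i t_i|$, the $\varepsilon_i$ being independent fair signs. For any $a>0$, $W$ is covered by at most $\exp(K_0^2b^2/a^2)$ translates of $K_0bB_1 + aB_2$, where $B_p$ is the unit ball of $\ell_p^n$.

\head{Proposition B} Let $(W_t)$ be a centred Gaussian process on a finite set, with distance $\varrho(s,t) = (E|W_s-W_t|^2)^{1/2}$. There are sets of indices $\mathcal{N}_k$ with $|\mathcal{N}_k| \leq 2^{2^k}$ such that
\[ \max_t \sum_{k \geq 0} 2^{k/2}\varrho(t,\mathcal{N}_k) \leq C\, E\max_t W_t. \]

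\head{Proposition C} Let $y_1,\ldots,y_k \in \mathbb{R}^2$ be distinct and let $q_1,\ldots,q_k>0$ sum to $1$. There is a function $\varphi(u) = \max_a (u \cdot y_a - c_a)$ such that the convex polygon $V_a \subset [0,1]^2$ on which the $a$-th term is maximal has area $q_a$, for each $a$. The polygons are unique, and for fixed $q_1,\ldots,q_k$ their indicators depend continuously in $L^1(\lambda)$ on the distinct points $y_1,\ldots,y_k$.

\head{Proposition D} Let $\lambda_n$ be the empirical measure of $n$ independent uniform points of $(0,1)^2$. With probability $1-O(n^{-2})$ there is a coupling $(U,V)$ of $\lambda$ and $\lambda_n$ with $|U-V| < Cn^{-1/2}(\log n)^{3/4}$ almost surely.

\gap
The first is the Sudakov minoration for random signs, Theorem 4.15 of [16], and the second is Talagrand's majorizing measure theorem, Theorem 2.1.1 of [20]. For the third see [3]; the continuity is the stability of optimal maps, Corollary 5.23 of [21]. The fourth is the Leighton-Shor theorem in the form of Theorem 1.1 of [11].

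\gap
Our first three lemmas give lower bounds. Their common idea is that a few functions $f \circ T_P$ together reveal a great deal about $P$, so the class of all such functions must be large whatever the sampler.

\head{Lemma 1} Suppose $f_1,\ldots,f_m \in H$, and $X \subset S$ is a set of $50^4n$ points with $\max_j |f_j(x)-f_j(x')| \geq \delta>0$ for all distinct $x,x' \in X$. Then for every sampler
\[ E \max_{P,j} |P_nf_j - Pf_j| \geq c\delta/m - n^{-1/2}, \]
where $c$ is absolute and $P$ runs over the uniform laws on $n$-point subsets of $X$.

\head{Proof} Identify a point with its image under $(f_1,\ldots,f_m)$. For an $n$-point set $V \subset X$ write $T_V$ for the map that samples the uniform law on $V$. The word $(T_V(U_1),\ldots,T_V(U_n))$ lies in $V^n$ almost surely, and we call $V$ {\it good} if it has at least $n/2$ distinct letters. The expected number of letters of $V$ that are missed is at most $n/e$, so $V$ is good with probability at least $1-2/e > 1/4$. Hence with probability at least $1/8$ the seeds make at least one eighth of the sets $V$ good. Fix such seeds.

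Let $W$ consist of the vectors $t(V,j) = (f_j(T_V(U_i)))_{i \leq n}$, and let $b$ be as in Proposition A. Fix an absolute $\beta>0$ with $K_0^2\beta \leq 1$ and $(4K_0+16)\beta \leq 1/4$, and suppose that $b \leq \beta n\delta/m$. Taking $a^2 = \beta n \delta^2/m$, we divide $W$ into at most $e^{n/m}$ parts, each inside a translate of $K_0bB_1+aB_2$. Two vectors in one part differ by $y+z$ with $\|y\|_1 \leq 2K_0b$ and $\|z\|_2 \leq 2a$. The number of coordinates where they differ by $\delta$ or more is therefore at most
\[ 4K_0b/\delta + 16a^2/\delta^2 \leq n/(4m). \]
Group the sets $V$ according to the parts containing $t(V,1),\ldots,t(V,m)$. There are at most $e^n$ groups, and words from one group differ in at most $n/4$ places. So if a group contains a good set $V_0$, all its members satisfy $|V \cap V_0| \geq n/4$. The proportion of all $V$ that do so is at most $2^n(n/|X|)^{n/4} = 25^{-n}$. The proportion of good sets is thus at most $(e/25)^n < 1/8$, a contradiction.

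Averaging over the seeds we get $Eb \geq \beta n\delta/(8m)$. On the other hand, centring the functions and removing the signs (Lemma 6.3 of [16]) gives
\[ Eb \leq 2nE\max_{P,j}|P_nf_j-Pf_j| + n^{1/2}, \]
and the lemma follows. $\qedsymbol$

\gap
In the plane a single scale is not enough, and we need laws that carry information at many scales. Fix a sampler for $\mathbb{R}^2$ and an integer $J \geq 5$, and put $\theta = 1/(10\sqrt{J})$. A square of {\it level} $j$ is a dyadic subsquare $R$ of $[0,1]^2$ of side $2^{-j}$. Let $h_R$ be $1$ on the left half of $R$, $-1$ on the right half and $0$ elsewhere. Given signs $\sigma=(\sigma_R)$ for the squares of levels $1,\ldots,J$, let $P_\sigma$ be the law on $[0,1]^2$ with density
\[ \prod_{j=1}^J \Big(1 + \theta \sum_{R \text{ of level } j} \sigma_R h_R\Big). \]
This has integral $1$, because on each square of level $j$ the $j$-th factor has mean $1$ and the earlier factors are constant. Let $\mathbb{T} = 2^{-J-2}\mathbb{Z} \cap [0,1)$, and for $i \in \{1,2\}$ and $s \in \mathbb{T}$ put
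\[ A(\sigma,i,s) = \{\omega \in \Omega : T_{P_\sigma}^i(\omega) \leq s\}. \]

\head{Lemma 2} Let $\eta = 10^{-4}$, $5 \leq j \leq J$ and $m=2^j$. Let $\mathcal{N}$ be a family of at most $2^{m/32}$ measurable subsets of $\Omega$. Then a proportion at least $\eta$ of the triples $(\sigma,i,s)$ satisfy
\[ \mu(A(\sigma,i,s) \,\triangle\, B) > \eta\theta/m \quad \text{for all } B \in \mathcal{N}. \]

\head{Proof} Call such triples {\it bad}, and suppose their proportion is less than $\eta$. For $\alpha \in \mathbb{T} \cap [0,1/(4m))$ consider the intervals
\[ I_a = \big(a/m+\alpha,\ a/m+\alpha+1/(4m)\big], \qquad 0 \leq a < m. \]
As $\alpha$ varies their endpoints run once through half of $\mathbb{T}$. So we can fix $\alpha$ such that, among the triples whose $s$ is one of the $2m$ endpoints, a proportion less than $2\eta$ are bad. Each square $R$ of level $j$ contains one cell $Y_R = I_a \times I_b$, which lies in its left half and has area $v = 1/(16m^2)$. Therefore
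\[ P_\sigma(Y_R) = (1+\theta\sigma_R)w_R, \]
where $w_R$ is the integral over $Y_R$ of the product of the other $J-1$ factors. For uniformly random $\sigma$ we have $Ew_R = v$ and, by the Cauchy-Schwarz inequality, $Ew_R^2 \leq (1+\theta^2)^Jv^2 \leq e^{1/100}v^2$. Chebyshev's inequality gives $\Pr\{w_R < v/2\} \leq 1/20$.

Call $R$ {\it useful} for $\sigma$ if $w_R \geq v/2$ and none of the four triples given by the sides of $Y_R$ is bad. The expected proportion of squares that are not useful is at most $8\eta + 1/20 < 1/8$. So for at least half of all $\sigma$, which we call {\it good}, at least three quarters of the squares are useful.

Give each $\sigma$ a code that records its signs at all levels other than $j$ and, for each of the $4m$ pairs $(i,s)$ with $s$ an endpoint, either the word ``bad'' or a member of $\mathcal{N}$ within $\eta\theta/m$ of $A(\sigma,i,s)$. The code determines the numbers $w_R$ and the useful squares. Suppose $\sigma$ and $\sigma'$ have the same code. Put $V_a = \{T^1_{P_\sigma} \in I_a\}$ and $W_b = \{T^2_{P_\sigma} \in I_b\}$, and define $V_a',W_b'$ likewise from $\sigma'$. Then
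\[ |P_\sigma(Y_R) - P_{\sigma'}(Y_R)| \leq \mu((V_a \triangle V_a') \cap W_b) + \mu(V_a' \cap (W_b \triangle W_b')). \]
For useful $R$ both symmetric differences have measure at most $4\eta\theta/m$. The $W_b$ are disjoint and so are the $V_a'$, whence
\[ \sum_{R \text{ useful}} |P_\sigma(Y_R) - P_{\sigma'}(Y_R)| \leq 8\eta\theta. \]
A useful square with $\sigma_R \neq \sigma_R'$ contributes at least $\theta v$, so there are at most $128\eta m^2$ of them. The number of good $\sigma$ with a given code is consequently at most
\[ 2^{m^2/4}\sum_{k \leq 128\eta m^2}\binom{m^2}{k} \leq 2^{m^2/2}. \]
For each choice of the signs at the other levels there are $2^{m^2}$ choices of $\sigma$, and at most $(|\mathcal{N}|+1)^{4m} \leq 2^{m^2/4}$ codes. So the proportion of good $\sigma$ is at most $2^{-m^2/4} < 1/2$, a contradiction. $\qedsymbol$

\gap
The next proof uses two known devices. One is to average a chaining bound over a prior, as in the rate-distortion approach of [19]. The other is Lindeberg's method applied to a smoothed maximum, as in [6].

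\head{Lemma 3} For all sufficiently large $n$, with $J = \lfloor (\log_2 n)/14 \rfloor$, every sampler for $\mathbb{R}^2$ satisfies
\[ E\max_{\sigma,i,s}\, (\mu_n-\mu)(A(\sigma,i,s)) \geq cn^{-1/2}(\log n)^{3/4}. \]

\head{Proof} Write $t$ for a triple and $A_t$ for its set. Let $W$ be Gaussian white noise on $(\Omega,\mu)$, so that the process $W(A_t)$ has $\varrho(t,t')^2 = \mu(A_t \triangle A_{t'})$. Average the sum in Proposition B over $t$, and apply Lemma 2 to $\mathcal{N}_k$ with $j=k+5$. This gives
\[ C\,E\max_t W(A_t) \geq \sum_{k=0}^{J-5} 2^{k/2}\,\eta\,(\eta\theta 2^{-k-5})^{1/2} \geq cJ\theta^{1/2} \geq cJ^{3/4}. \]
The Gaussian vector $G_t = W(A_t) - \mu(A_t)W(\Omega)$ has the same covariance as the vector $(1_{A_t}(U_1))_t$, and $E\max_t G_t \geq cJ^{3/4}-1$.

Put $\beta = 4^J$. There are at most $e^{2\beta}$ triples, so $E\|G\|_\infty^3 \leq C\beta^{3/2}$, and $F(z) = \beta^{-1}\log\sum_t e^{\beta z_t}$ lies between $\max_t z_t$ and $\max_t z_t+2$. The third derivative of $F$ in a direction $y$ is $\beta^2$ times the third central moment of $y_t$ under a probability on the triples, so its absolute value is at most $8\beta^2\|y\|_\infty^3$. Now $Z = (n^{1/2}(\mu_n-\mu)(A_t))_t$ is a sum of $n$ independent centred vectors of sup norm at most $n^{-1/2}$. Replace them one at a time by independent copies of $n^{-1/2}G$. The first and second order Taylor terms agree in expectation, and so
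\[ |EF(Z) - EF(G)| \leq C\beta^2(1+\beta^{3/2})n^{-1/2} \leq C2^{7J}n^{-1/2} \leq C. \]
Hence $E\max_t Z_t \geq cJ^{3/4}-C$. $\qedsymbol$

\gap
The remaining lemmas construct samplers. Let $\mathcal{O}$ be the class of lower orthants $O_x = \{y : y_i \leq x_i \text{ for all } i\}$. For $d \geq 3$ it is enough to split repeatedly at medians, as in Bentley's $k$-d tree [5] and in the spirit of [1].

\head{Lemma 4} Let $d \geq 3$ and let $\mu$ be the fair coin measure on $\Omega = \{0,1\}^{\mathbb{N}}$. To each law $Q$ on $[0,1]^d$ with uniform marginals one can assign a map $T_Q:\Omega\rightarrow[0,1]^d$ of law $Q$ so that, on an event of probability $1-O(n^{-2})$,
\[ \sup_Q \|Q_n-Q\|_{\mathcal{O}} \leq Cn^{-1/d}. \]

\head{Proof} Define a closed box $B_w$ for each binary word $w$. The empty word has $[0,1]^d$, and $B_{w0},B_{w1}$ come from dividing $B_w$ into two boxes of equal mass by a hyperplane perpendicular to the axis $i \equiv |w|+1 \pmod d$. This is possible because such hyperplanes are $Q$-null. Let $T_Q(u)$ be the lowest corner of the intersection of the $B_w$ over the prefixes $w$ of $u$.

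Say that $(i,s)$ {\it cuts} the box $\prod_k[a_k,b_k]$ if $a_i \leq s < b_i$. An uncut box has uncut children, and a division perpendicular to the axis $i$ leaves at most one cut child. So $(i,s)$ cuts at most $2^{(d-1)j}$ of the $2^{dj}$ boxes with $|w|=dj$. Integrating over $s$, the mean length of their $i$-th sides is at most $2^{-j}$. If $X$ has law $Q$, its address $u(X)$ is almost surely well defined and has law $\mu$, and $E|T_Q^i(u(X)) - X^i| \leq 2^{-j}$ for every $j$. Thus $T_Q$ has law $Q$.

Given $Q$ and $x$, let $N_j \subset \Omega$ be the union of the cylinders of length $dj$ whose boxes are cut by some $(i,x_i)$. Every other box of that generation is inside $O_x$ or disjoint from it. Let $L_j$ be the union of the cylinders of those that are inside. Then $\mu(N_j) \leq d2^{-j}$ and
\[ L_j \subset T_Q^{-1}(O_x) \subset L_j \cup N_j, \qquad L_{j-1} \subset L_j \subset L_{j-1} \cup N_{j-1}, \qquad N_j \subset N_{j-1}. \]
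To pass from $(L_{j-1},N_{j-1})$ to $(L_j,N_j)$ we choose one of three states for each of at most $2^d d\,2^{(d-1)(j-1)}$ cylinders. So as both $Q$ and $x$ vary, the sequence $(L_k,N_k)_{k \leq j}$ takes at most $\exp(C_0 2^{(d-1)j})$ values, with $C_0$ depending only on $d$.

Let $J = \lfloor (\log_2 n)/d \rfloor$ and $t_j = C_02^{(d-1)j} + 3\log n$. By Bernstein's inequality and a union bound, outside an event of probability $4Jn^{-3}$ we have
\[ |(\mu_n-\mu)(A)| \leq e_j := C\big((2^{-j}t_j/n)^{1/2} + t_j/n\big) \]
for all $1 \leq j \leq J$ and every possible set $A = N_j$ or $A = L_j \setminus L_{j-1}$. Since $L_0$ is empty or $\Omega$, we then have for all $Q$ and $x$
\[ |(Q_n-Q)(O_x)| \leq \sum_{j=1}^J e_j + e_J + 2d2^{-J}. \]
As $d \geq 3$, the right side is at most a constant times
\[ 2^{(d-2)J/2}n^{-1/2} + (n^{-1}\log n)^{1/2} + 2^{(d-1)J}n^{-1} + Jn^{-1}\log n + 2^{-J}, \]
and each of these terms is at most $Cn^{-1/d}$. $\qedsymbol$

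\gap
For $d=2$ the same argument gives only $n^{-1/2}\log n$. To do better we realize any planar law on the square in such a way that every sublevel set of each coordinate has a short boundary. An optimal transport map achieves this on average over the levels, and we shall stretch the axes until it does so at each level.

\head{Lemma 5} Let $K \geq 2$ and let $q$ be a law on $[K]^2$. There is a map $Z : (0,1)^2 \rightarrow [K]^2$ of law $q$ under $\lambda$, constant on the interior of each polygon of a finite subdivision, such that for $i=1,2$ the function $Z^i$ is nondecreasing along almost every line parallel to the $i$-th axis, and each set $\{Z^i \leq k\}$ has perimeter at most $6$ in the open square.

\head{Proof} Let $\Delta$ be the simplex of probability vectors $w = (w_{i,k})$ indexed by $i \in \{1,2\}$ and $1 \leq k < K$. For $w \in \Delta$ and $a = (a_1,a_2) \in [K]^2$ define $y_a \in [0,2]^2$ by
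\[ y_a^i = \sum_{k<a_i}(w_{i,k}+1/K). \]
These points are distinct. Apply Proposition C to those with $q_a>0$, and let $Z_w = a$ on $V_a$, breaking ties on boundaries in a fixed order. Then $Z_w$ has law $q$. It has the required monotonicity because $\varphi$ is convex, $\nabla\varphi = y_a$ inside $V_a$, and $y_a^i$ is a strictly increasing function of $a_i$.

Let $p_{i,k}(w)$ be the perimeter of $\{Z_w^i \leq k\}$ in the open square. This is the total length of the edges $e = V_a \cap V_b$ with $a_i \leq k < b_i$. Summing over all edges $e=V_a\cap V_b$, each counted once, we get
\[ \sum_{i,k} w_{i,k}\,p_{i,k}(w) \leq \sum_e |e|\,\|y_a-y_b\|_1 \leq \sqrt{2}\sum_e |e|\,\|y_a-y_b\|_2. \]
On $e$ the outward unit normal $\nu$ of $V_a$ is $(y_b-y_a)/\|y_b-y_a\|_2$. Adding up the identities $\int_{\partial V_a} y_a \cdot \nu = 0$ therefore gives
\[ \sum_e |e|\,\|y_a-y_b\|_2 = \int_{\partial[0,1]^2} \nabla\varphi \cdot \nu \leq 4, \]
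where the gradient is taken from inside the square and lies in $[0,2]^2$. Since $4\sqrt{2}<6$, every $w$ has an index $(i,k)$ with $w_{i,k}>0$ and $p_{i,k}(w) \leq 6$.

The sets $F_{i,k} = \{w \in \Delta : p_{i,k}(w) \leq 6\}$ are closed, by the continuity in Proposition C and the lower semicontinuity of perimeter under $L^1$ convergence ([10], Section 5.2). We have just shown that each face of $\Delta$ is covered by the sets $F_{i,k}$ indexed by its vertices. The Knaster-Kuratowski-Mazurkiewicz lemma [15] states that closed sets with this property have a common point $w$, and we take $Z = Z_w$. $\qedsymbol$

\head{Lemma 6} Let $\Omega = (0,1)^2$. For each law $Q$ on $[0,1]^2$ there is a Borel map $T_Q : \Omega \rightarrow [0,1]^2$ of law $Q$ under $\lambda$ with the following property. For $i=1,2$, $s \in \mathbb{R}$ and $r>0$, the points of $\Omega$ at distance less than $r$ from both $\{T_Q^i \leq s\}$ and $\{T_Q^i > s\}$ form a set of area at most $18r$.

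\head{Proof} For a bounded measurable $g$ on $\Omega$, let $g_r^-(u)$ and $g_r^+(u)$ be its essential infimum and supremum over $\{v \in \Omega : |v-u|<r\}$. These are semicontinuous in $u$, hence measurable. Call $g$ {\it tame} if
\[ \lambda\{g_r^- < s < g_r^+\} \leq 18r \quad \text{for all } s \in \mathbb{R},\ r>0. \]
The coordinates of the map in Lemma 5 are tame. Indeed, by monotonicity $\{Z^1 \leq s\}$ agrees almost everywhere with $\{u_1 < \psi(u_2)\}$ for a piecewise affine $\psi$ with values in $[0,1]$. The graph of $\psi$, with its jumps filled in, is a polygonal path. Its length is at most $6$ inside the open square and at most $1$ along the vertical sides. Its $r$-neighbourhood contains the set to be estimated and has area at most $14r+\pi r^2$. This suffices for $r \leq 1$, and larger $r$ are trivial. The same applies to $Z^2$.

Choose laws on the grids $K^{-1}[K]^2$ that converge weakly to $Q$, and realize them by maps $K^{-1}Z$ from Lemma 5. The coordinates of these maps are tame and take values in $[0,1]$. They have total variation at most $6$, since each is a constant plus $K^{-1}$ times a sum of fewer than $K$ indicators of sets of perimeter at most $6$. By compactness in $BV$ ([10], Section 5.2), a subsequence converges almost everywhere, and the limit has law $Q$.

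Let $g$ be a coordinate of the limit. If $g_r^-(u) < s < g_r^+(u)$, then the same inequalities hold at $u$ for all sufficiently late terms of the subsequence. By Fatou's lemma $g$ is tame. Now redefine $g(v)$ as the upper limit of the averages of $g$ over the discs of radius $1/m$ about $v$. This changes $g$ only on a null set, and it ensures that $g_r^-(u) \leq g(v) \leq g_r^+(u)$ whenever $|u-v|<r$. A point $u$ as in the statement then has $g_r^-(u) \leq s < g_r^+(u)$, and so $g_r^-(u) < s+1/m < g_r^+(u)$ for all large $m$. A second use of Fatou's lemma completes the proof. $\qedsymbol$

\section*{Main Results}

\head{Theorem 1} There is a countable class $H$ of finite subsets of a countable set, with VC dimension two, such that for every sampler we have almost surely $D_n = 1$ for all $n$. In particular a strong uniform Glivenko-Cantelli class need not be simultaneous Glivenko-Cantelli.

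\head{Proof} A {\it linear hypergraph} on $[N]$ is a family of subsets, called edges, any two of which share at most one point. Let $S$ be a disjoint union containing one copy of $[N]$ for each $N$ and each linear hypergraph on $[N]$, with all subsets measurable, and let $H$ consist of all the edges. Two members of $H$ share at most one point, so no three points are shattered, while two vertices of a triangle are. As a countable VC class, $H$ is strong uniform Glivenko-Cantelli [9].

Fix a sampler and $n$. For a linear hypergraph $L$ on $[N]$, let $T_L$ be the map that samples the uniform law on its copy of $[N]$. There are countably many $L$, so after discarding a null set we may regard each $T_L$ as a map into $[N]$. Consider the measurable set
\[ B_N = \big\{u \in \Omega^n : \{T_L(u_1),\ldots,T_L(u_n)\} \text{ is an edge of } L \text{ for some } L \text{ on } [N]\big\}. \]
On $B_N$ we have $D_n \geq 1-n/N$. It suffices to prove that $\mu^n(B_N) \rightarrow 1$, since almost every point then lies in infinitely many $B_N$. We adapt the kind of counting used to bound the size of universal graphs from below [4].

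Suppose that $\mu^n(B_N) \leq 1-\beta$ for some $\beta>0$ and infinitely many $N$, and let $N \rightarrow \infty$ through these values. Draw $K = \lceil N^{3/2} \rceil$ independent uniform tuples $e_1,\ldots,e_K \in [N]^n$. Discard every tuple whose set of entries shares two or more points with that of another. The sets of entries of the remaining tuples form a random linear hypergraph $L$. The expected number discarded is at most $K^2n^4/N^2 = o(K)$.

Independently draw $N$ seeds, and let
\[ F = \{(i_1,\ldots,i_n) \in [N]^n : (U_{i_1},\ldots,U_{i_n}) \notin B_N\}. \]
Counting tuples of distinct indices gives $E|F| \geq (1-o(1))\beta N^n$. So for large $N$ we have $|F| \geq \beta N^n/2$ with probability at least $\beta/3$. For a map $\tau : [N] \rightarrow [N]$, let $\tau(F)$ be the coordinatewise image of $F$, and let $z(\tau)$ be the number of ordered pairs $(i,i')$ with $\tau(i) = \tau(i')$. The Cauchy-Schwarz inequality gives
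\[ |\tau(F)| \geq |F|^2/z(\tau)^n. \]
Take $\tau_L(i) = T_L(U_i)$. Given $L$ its values are independent and uniform, so $Ez(\tau_L) \leq 2N$, and $z(\tau_L) > 12N/\beta$ with probability at most $\beta/6$. With $\gamma = (\beta/2)^2(\beta/12)^n$ we conclude that
\[ \Pr\{|\tau_L(F)| \geq \gamma N^n\} \geq \beta/6. \]

Now condition on the seeds instead. For a fixed $\tau$ with $|\tau(F)| \geq \gamma N^n$, Chernoff's bound shows that fewer than $\gamma K/2$ of the $e_k$ lie in $\tau(F)$ with probability at most $e^{-\gamma K/8}$. There are $N^N$ maps $\tau$, and $N^Ne^{-\gamma K/8} \rightarrow 0$. So with probability tending to $1$, every such set $\tau(F)$ contains at least $\gamma K/2$ of the $e_k$, while fewer than $\gamma K/2$ of them are discarded.

It follows that with positive probability some retained $e_k$ lies in $\tau_L(F)$. Then $T_L$ maps a tuple outside $B_N$ onto an edge of $L$, contrary to the definition of $B_N$. $\qedsymbol$

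\head{Theorem 2} Let $d \geq 2$, $S = \mathbb{R}^d$ and $H = \mathcal{O}$. Put $r_n = n^{-1/2}(\log n)^{3/4}$ if $d=2$ and $r_n = n^{-1/d}$ if $d \geq 3$. There are constants $0<c\leq C<\infty$, depending only on $d$, such that

\vspace{2.0mm}
(a) for every sampler, $\liminf_n D_n/r_n \geq c$ almost surely;

\vspace{2.0mm}
(b) for some sampler, $\limsup_n D_n^*/r_n \leq C$ almost surely.

\vspace{2.0mm}\noindent
Both statements also hold when $H$ is the class of coordinate half-spaces $\{x : x_i \leq s\}$. If $d \geq 3$ they also hold when $S=[0,1]^d$ and $H$ consists of the $d$ coordinate functions.

\head{Proof} Coordinate half-spaces are increasing limits of orthants, and the function $f_i(x) = \min(1,\max(0,x_i))$ is the integral of $1\{x_i>s\}$ over $0<s<1$. Hence
\[ \max_i |P_nf_i-Pf_i| \leq \max_i\sup_s|(P_n-P)\{x_i \leq s\}| \leq \|P_n-P\|_{\mathcal{O}}. \]
So we need only prove (a) for the $f_i$ when $d \geq 3$ and for half-spaces when $d=2$, and (b) for orthants, with a sampler that maps into $[0,1]^d$ whenever $P$ is carried by that cube.

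For (a) with $d \geq 3$, apply Lemma 1 to $f_1,\ldots,f_d$ and to $50^4n$ points of a grid of mesh $\delta = (50^4n)^{-1/d}$ in $[0,1]^d$. For $d=2$ apply Lemma 3. In either case we obtain, for all large $n$, a measurable $Y_n \leq D_n$ with $EY_n \geq 2cr_n$. Changing one seed changes $Y_n$ by at most $1/n$, so McDiarmid's inequality gives
\[ \Pr\{Y_n < EY_n - (n^{-1}\log n)^{1/2}\} \leq n^{-2}. \]
Since $(n^{-1}\log n)^{1/2} = o(r_n)$, part (a) follows from the Borel-Cantelli lemma.

For (b), first consider laws $Q$ on $[0,1]^d$ with uniform marginals. We claim that the maps $T_Q$ can be chosen so that
\[ \sup_Q\|Q_n-Q\|_{\mathcal{O}} \leq Cr_n \]
on an event of probability $1-O(n^{-2})$. For $d \geq 3$ this is Lemma 4. For $d=2$ take $\mu = \lambda$ and the maps of Lemma 6, and suppose $(U,V)$ couples $\lambda$ and $\mu_n$ with $|U-V|<r$. If exactly one of $T_Q(U)$ and $T_Q(V)$ lies in $O_x$, then for some $i$ the point $U$ is at distance less than $r$ from both $\{T_Q^i \leq x_i\}$ and $\{T_Q^i > x_i\}$. So $|(Q_n-Q)(O_x)| \leq 36r$ for all $Q$ and $x$ at once, and Proposition D proves the claim.

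Now let $P$ be any law on $\mathbb{R}^d$, with marginal distribution functions $F_i$. Let $Q$ be a copula of $P$, that is, a law with uniform marginals such that $P(O_x) = Q(O_{F(x)})$, where $F(x) = (F_1(x_1),\ldots,F_d(x_d))$. Put $g_i(v) = \inf\{s : F_i(s) \geq v\}$ for $0<v<1$ and $g_i(0) = g_i(1) = 0$, and define $T_P^i = g_i \circ T_Q^i$. For $0<v<1$ we have $g_i(v) \leq s$ exactly when $v \leq F_i(s)$. Thus $T_P$ has law $P$, it maps into the cube if $P$ is carried there, and
\[ \|P_n-P\|_{\mathcal{O}} \leq \|Q_n-Q\|_{\mathcal{O}} + Q_n(\partial[0,1]^d) \leq (2d+1)\|Q_n-Q\|_{\mathcal{O}}. \]
The last step holds because the marginals of $Q$ are uniform, so that each of the $2d$ faces has $Q_n$-measure at most $\|Q_n-Q\|_{\mathcal{O}}$.

Therefore $D_n \leq Cr_n$ on a measurable event of probability $1-O(n^{-2})$. The same bound holds for $D_n^*$ almost surely on that event, and the Borel-Cantelli lemma gives (b). $\qedsymbol$

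\section*{References}

\refitem{1} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, On optimal matchings (1984). {\it Combinatorica} {\bf 4}, 259--264.

\refitem{2} N. Alon, S. Hanneke, S. Moran, and T. Waknine, Uniform convergence at optimal rate and scale (2026). {\it arXiv}:2610.24336.

\refitem{3} F. Aurenhammer, F. Hoffmann, and B. Aronov, Minkowski-type theorems and least-squares clustering (1998). {\it Algorithmica} {\bf 20}, 61--76.

\refitem{4} L. Babai, F.R.K. Chung, P. Erd\H{o}s, R.L. Graham, and J.H. Spencer, On graphs which contain all sparse graphs (1982). {\it Annals of Discrete Mathematics} {\bf 12}, 21--26.

\refitem{5} J.L. Bentley, Multidimensional binary search trees used for associative searching (1975). {\it Communications of the ACM} {\bf 18}, 509--517.

\refitem{6} V. Chernozhukov, D. Chetverikov, and K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors (2013). {\it Annals of Statistics} {\bf 41}, 2786--2819.

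\refitem{7} V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry, Monge-Kantorovich depth, quantiles, ranks and signs (2017). {\it Annals of Statistics} {\bf 45}, 223--256.

\refitem{8} S.R. Crowe, Equivalence of Weak and Strong Uniform Glivenko-Cantelli Classes (2023). {\it arXiv}:2311.06324.

\refitem{9} R.M. Dudley, E. Gin\'e, and J. Zinn, Uniform and Universal Glivenko-Cantelli Classes (1991). {\it Journal of Theoretical Probability} {\bf 4}, 485--510.

\refitem{10} L.C. Evans and R.F. Gariepy, Measure Theory and Fine Properties of Functions (1992). {\it CRC Press}.

\refitem{11} N. Garc\'ia Trillos and D. Slep\v{c}ev, On the rate of convergence of empirical measures in $\infty$-transportation distance (2015). {\it Canadian Journal of Mathematics} {\bf 67}, 1358--1383.

\refitem{12} Z. He and A.B. Owen, Extensible grids: uniform sampling on a space-filling curve (2016). {\it Journal of the Royal Statistical Society B} {\bf 78}, 917--931.

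\refitem{13} E. Hlawka and R. M\"uck, \"Uber eine Transformation von gleichverteilten Folgen II (1972). {\it Computing} {\bf 9}, 127--138.

\refitem{14} J. Kiefer, On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm (1961). {\it Pacific Journal of Mathematics} {\bf 11}, 649--660.

\refitem{15} B. Knaster, C. Kuratowski, and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe (1929). {\it Fundamenta Mathematicae} {\bf 14}, 132--137.

\refitem{16} M. Ledoux and M. Talagrand, Probability in Banach Spaces (1991). {\it Springer}.

\refitem{17} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms (1989). {\it Combinatorica} {\bf 9}, 161--187.

\refitem{18} C.T. Li and V. Anantharam, Pairwise Multi-marginal Optimal Transport and Embedding for Earth Mover's Distance (2019). {\it arXiv}:1908.01388.

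\refitem{19} J. Liu, Simple and Sharp Generalization Bounds via Lifting (2025). {\it Preprint}.

\refitem{20} M. Talagrand, The Generic Chaining (2005). {\it Springer}.

\refitem{21} C. Villani, Optimal Transport: Old and New (2009). {\it Springer}.

\end{document}
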